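# How Much Must an Agent Know to Build Reusable Tools?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent serving a stream of tasks can patch each task or pay to build a reusable tool, which may then fail validation. When each tool serves one task type, a one-line score is known to give the optimal finite-horizon policy, provided that arrivals are i.i.d. with known probabilities and attempts have a known, constant admission probability. We relax these requirements, keeping separable tools, known costs and a known horizon. First, the score remains exactly optimal for every known nonincreasing sequence of admission probabilities and every known arrival law whose demand forecasts never rise. Neither monotonicity condition can be dropped. Second, we give a deterministic rule that needs no knowledge of demand. On every exchangeable stream, its expected cost is within a factor $1+O(\varepsilon)$ of the best policy that sees the whole stream in advance. Here $\varepsilon$ is the largest value over types of $\min\{B^{-1/3},qB^{1/3},qB\}$, where $q$ is the first admission probability and $B>0$ is the break-even number of reuses. Third, this rate is optimal. For $K\ge2$ types with common parameters, constant admission probability, per-use saving $s$ and $T\ge4\max\{B,1\}$ i.i.d. tasks, the minimax regret is $\Theta(s\varepsilon\min\{KB,T\})$, with universal constants.

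## 1 Introduction

Agents can store generated programs and apply them to later tasks. A stored tool is useful only if it passes validation and its task returns often enough. The agent has to pay before it learns either fact.

Anonymous (2026) formulates this as a patch–reuse–build problem and solves a separable case. Theorem 1 of that paper states that, with $n$ periods left, it is optimal to build for an arriving type $j$ that has no tool when

$$\rho_j+q_j(n-1)p_js_j-b_j>0,$$

and to patch otherwise. Here $p_j$ is the arrival probability, $q_j$ the admission probability, $s_j$ the saving per reuse, $b_j$ the build cost and $\rho_j$ the mean saving on the current task. The theorem needs i.i.d. arrivals, i.i.d. attempts and known parameters. When demand is unknown, that paper's controller uses posterior means. It has no cost guarantee, and an example there shows that a positive posterior-mean score need not make building optimal. We ask: *how far does the exact rule extend, and what is lost when demand is unknown?*

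**Summary of Contributions.** All results assume separable tools, known costs and a known horizon.

**(1) The range of exact optimality.** We extend the exact policy to nonincreasing admission probabilities and to arrival laws with monotone forecasts (Theorem 1). This covers an unknown admission probability with a known prior, and known nonstationary, Markov and shuffled fixed-count demand. We also prove a converse.

**(2) Acquisition without demand knowledge.** We give a rule that uses the observed count of a type, reduced by a cube-root correction when needed. For nonincreasing admission probabilities and any exchangeable stream, it is $(1+O(\varepsilon))$-competitive against a policy that knows all arrivals (Theorem 2). The posterior-mean rule can lose a fixed fraction of the optimal cost even as $\varepsilon\to0$ (Proposition 5).

**(3) A matching lower bound.** In the original i.i.d. model with common parameters and $T\ge4\max\{B,1\}$, we determine the minimax regret for unknown demand up to a universal constant, jointly in all parameters (Theorem 3).

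Section 3 defines the model, Section 4 gives the rule and Section 5 states the results. The proofs are in the appendix.

## 2 Related Work

**Persistent tools.** The model, the score and the Bellman recursion used in Appendix A.6 are due to Anonymous (2026). Ming et al. (2026) study compilation attempts that can fail, and bound the cost relative to never compiling. Xu et al. (2026) prove regret bounds for generating reusable actions over continuous contexts, where generation always succeeds.

**Rent-or-buy.** For adversarial ski rental, the optimal randomized ratio tends to $e/(e-1)$ (Karlin et al., 1994). The closest work on unknown demand is Hartline et al. (2024), who study finite-horizon ski rental with i.i.d. days of unknown rate. They give an approximation scheme that computes a near-optimal prior-independent algorithm. Corollary 4 determines the rate at which the optimal ratio tends to one, which to our knowledge was not known. Guo et al. (2026) study repeated attempts at a single task with no prior on the success probability, and find a limiting optimal ratio of about $1.478$. They also use the threshold rule for falling success probabilities and a fixed prize.

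**Stopping and testing.** Theorem 1 is in the spirit of the monotone case of optimal stopping (Chow et al., 1971). Charging the cost of failed attempts to the successful one follows Kleinberg et al. (2016). A fixed offset on a running count goes back to Wald's (1945) sequential test, and the exponent $2/3$ reflects the familiar balance between sampling cost and decision error. The lower bound uses Assouad's method (see Tsybakov, 2009).

## 3 Problem Setup

### 3.1 Problem Formulation

Tasks $X_1,\dots,X_T\in[K]$ arrive exogenously, and $T$ is known. A type is *active* once a tool for it has been admitted. All types start inactive. A task of type $j$ is served in one of three ways.

1. **Patch** costs $P_j$.
2. **Reuse** serves an active type at cost $P_j-s_j$, where $0<s_j\le P_j$.
3. **Build** is available for an inactive type. Its $i$-th attempt costs $P_j-R_{j,i}+b_j$ and activates the type if $I_{j,i}=1$.

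Active types are always served by reuse. This is optimal in the model of Anonymous (2026), which assumes $\rho_j-b_j\le s_j$.

**Assumption 1 (Nonincreasing admission).** *The sequences $(R_{j,i},I_{j,i})_{i\ge1}$ are independent of one another, of the stream and of the policy's randomness. Given the earlier pairs of type $j$, none of them admitted, $R_{j,i}$ has mean $\rho_j$ and $I_{j,i}=1$ with probability $q_{j,i}$. These numbers are known, with $q_{j,1}\ge q_{j,2}\ge\dots\ge0$ and $q_{j,1}>0$.*

Constant $q_{j,i}$ is the original model. A limit on the number of attempts corresponds to a sequence that is eventually zero.

The assumption also covers an unknown admission probability $\theta$, drawn independently for each type from a known prior, when current savings are independent of $\theta$ and of admissions. In that case $q_{j,i}=\mathbb E[\theta(1-\theta)^{i-1}]/\mathbb E[(1-\theta)^{i-1}]$, which is nonincreasing by the Cauchy–Schwarz inequality.

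### 3.2 Key Quantities

Let $N_j$ be the number of type-$j$ tasks and $t_{j,1}<t_{j,2}<\cdots$ their arrival times. Let $M_j\in\mathbb N\cup\{\infty\}$ be the first $i$ with $I_{j,i}=1$, and put $S_{j,i}=\Pr(M_j\ge i)$.

**Definition 1 (Forecast and score).** *Set*

$$D_j(t)=\mathbb E\big[\#\{u>t:X_u=j\}\mid X_1,\dots,X_t\big],\qquad \Psi_j(t,i)=\rho_j+q_{j,i}s_jD_j(t)-b_j .$$

*The arrival law has* monotone forecasts *if, almost surely, $D_j(u)\le D_j(t)$ whenever $t<u$ and $X_t=X_u=j$.*

**Definition 2 (Costs).** *$J_T(\pi)$ is the expected total cost of a causal policy $\pi$. The clairvoyant cost $J_T^{\rm cl}$ is the least expected cost of a policy that sees the whole stream in advance, but not the build outcomes.*

If $b_j\le\rho_j$, every score is nonnegative and always building is optimal on every stream. When demand is unknown we therefore assume $b_j>\rho_j$ and define

$$B_{j,i}=\frac{b_j-\rho_j}{q_{j,i}s_j},\qquad \varepsilon_j=\min\big\{B_{j,1}^{-1/3},\ q_{j,1}B_{j,1}^{1/3},\ q_{j,1}B_{j,1}\big\}.$$

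Thus $B_{j,i}$ is the number of future arrivals at which attempt $i$ breaks even. It is nondecreasing in $i$, and is infinite if $q_{j,i}=0$ or $i=\infty$.

## 4 Method

Discounted-Count Acquisition (DCA) evaluates the score with the arrival probability replaced by $(k-h)/t$. Here $k$ is the observed count and $h$ is a discount. The rule needs no demand prior and does not use $K$.

**Algorithm 1: Discounted-Count Acquisition**

In period $t$, suppose the task is the $k$-th arrival of type $j$.

1. If $j$ is active, reuse. Otherwise let $i$ be the index of its next attempt, set $\beta=B_{j,i}$, and take the first applicable step below.
2. If $t=T$ or $\beta=\infty$, patch.
3. If $\beta<1$, build.
4. Set $h=\beta^{1/3}$ if $q_{j,1}B_{j,1}^{2/3}>1$, and $h=0$ otherwise. Build if
$$(k-h)\,\frac{T-t}{t}>\beta,\tag{1}$$
and patch otherwise.

The discount prevents a few early arrivals from triggering an expensive build. When admission is rare enough, each attempt commits only a small part of the investment, and no discount is needed.

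## 5 Theory

Throughout, $C$ denotes a universal constant.

### 5.1 Exact Finite-Horizon Optimal Policy

The *score rule* acts on an inactive type $j$ with next attempt $i$ as follows. It builds if $\Psi_j(t,i)>0$, patches if $\Psi_j(t,i)<0$, and breaks ties arbitrarily.

**Theorem 1 (Range of exact optimality).**

*(a) Suppose Assumption 1 holds and the arrival law is known and has monotone forecasts. Then the score rule is optimal among causal policies from every history. Its expected saving over always patching is*

$$\sum_j\sum_{i\ge1}S_{j,i}\,\mathbb E\big[\mathbf 1\{N_j\ge i\}\,\Psi_j(t_{j,i},i)_+\big].$$

*(b) For every arrival law without monotone forecasts, there are costs for which the score rule is strictly suboptimal from some history, even with certain admission. For every admission sequence with $S_{j,i}>0$ and $q_{j,i+1}>q_{j,i}$ for some $i$, the same holds on some deterministic stream.*

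The following laws have monotone forecasts:

- Independent arrivals with arbitrary marginals, where $D_j(t)=\sum_{u>t}\Pr(X_u=j)$.
- Time-homogeneous Markov chains with transition matrix $Q$, where $D_j(t)=\sum_{r=1}^{T-t}Q^r(j,j)$ when $X_t=j$.
- A known multiset of tasks under any law on its orderings, where $D_j(t)$ is the remaining count.

Theorem 1 of Anonymous (2026) is the i.i.d. case with constant $q_{j,i}$.

### 5.2 Unknown Demand

A stream is *exchangeable* if its law is invariant under permutations of the periods. Examples are i.i.d. streams, mixtures of them, and any multiset in uniformly random order.

**Theorem 2 (Guarantee without demand knowledge).** *Suppose Assumption 1 holds and $b_j>\rho_j$ for all $j$. For every $K$, every $T$ and every exchangeable stream,*

$$J_T(\mathrm{DCA})-J_T^{\rm cl}\ \le\ C\sum_j\varepsilon_js_j\,\mathbb E\min\{N_j,\,1+B_{j,M_j}\}\ \le\ C\big(\max_j\varepsilon_j\big)J_T^{\rm cl}.$$

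No causal policy costs less than $J_T^{\rm cl}$. The same rule therefore achieves this ratio against the known-parameter optimum for every arrival distribution $p$, and against the Bayes-optimal policy for every prior on $p$. The ratio does not depend on $K$ or $T$.

### 5.3 Minimax Regret

Let $\pi_p^*$ be the optimal policy that knows the i.i.d. arrival distribution $p$.

**Theorem 3 (Cost of unknown demand).** *Let $K\ge2$ types share parameters $s$, $b>\rho$ and a constant admission probability $q$, with corresponding values $B$ and $\varepsilon$. If $T\ge4\max\{B,1\}$, then*

$$2^{-14}\,s\varepsilon\min\{KB,T\}\ \le\ \inf_\pi\sup_p\big[J_T(\pi)-J_T(\pi_p^*)\big]\ \le\ C\,s\varepsilon\min\{KB,T\}.$$

*The supremum is over i.i.d. arrival distributions with full support. The infimum is over randomized causal policies that know everything except $p$. DCA attains the upper bound.*

**Interpretation.** On the order of $\min\{K,T/B\}$ types can be near break-even at once. Each contributes regret of order $s\varepsilon B$, which has three regimes.

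| Regime | Regret per type | Rate-optimal rule |
|---|---|---|
| $B<1$ | $sqB^2$ | Build, except in the last period |
| $1\le B\le q^{-3/2}$ | $sqB^{4/3}$ | Use the observed count |
| $B>q^{-3/2}$ | $sB^{2/3}$ | Discount the count by $B^{1/3}$ |

**Corollary 4 (Optimal ratios).**

*(a) In the setting of Theorem 3, if reuse is free and $K\ge T/B$, then $\inf_\pi\sup_pJ_T(\pi)/J_T(\pi_p^*)=1+\Theta(\varepsilon)$.*

*(b) Consider ski rental with rent $1$, price $b\ge2$ and a known horizon $T\ge4b$, where each day is independently a ski day with unknown probability $p$. The optimal ratio against the best online policy that knows $p$ is $1+\Theta(b^{-1/3})$.*

### 5.4 Connection to Posterior-Mean Control

With a Dirichlet prior and known tool quality, the separable form of the controller of Anonymous (2026) inserts the posterior mean of $p_j$ into the score.

**Proposition 5 (Posterior means lose a constant fraction).** *Take two types with certain admission, free reuse and common $s$ and $B\ge1$. For every fixed Dirichlet prior and all sufficiently large $T$, there is a $p$ on which the posterior-mean rule costs at least $1.04\,J_T(\pi_p^*)$.*

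On the same instances, DCA has ratio $1+O(B^{-1/3})$.

## 6 Conclusion

In the separable model with nonincreasing admission probabilities, the one-line score is exact whenever forecasts are monotone. When demand is unknown and exchangeable, a discounted count gives ratio $1+O(\varepsilon)$ against full knowledge of the stream. This rate cannot be improved even for i.i.d. demand.

**Potential extensions.** The constants are not optimized, so the bounds give no numerical prediction for the API-migration benchmark of Anonymous (2026). We leave open the sharp constant in Theorem 3, tools that serve several types, and admission probabilities that rise after failures.

## A Proofs

**Appendix Roadmap.** Section A.1 proves Theorem 1. Sections A.2–A.4 bound the errors of the demand estimate, and Section A.5 derives Theorem 2. Sections A.6 and A.7 prove the remaining results.

Costs add over types, so we usually fix a type and drop its index. We measure savings in units of $s$ and put $c=(b-\rho)/s$. The score becomes $q_iD(t)-c$, and $B_i=c/q_i$. The symbol $\lesssim$ hides universal constants, and "between" includes the endpoints.

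### A.1 Proof of the Exact Policy

**Lemma 6 (Score accounting).** *Under any causal policy, the expected saving over patching equals the expected sum of the scores of the attempts made.*

*Proof.* Consider the event that attempt $i$ is made in period $t$. It is determined by $X_1,\dots,X_t$, the policy's randomness, the outcome sequences of other types and the first $i-1$ pairs of this type. Given these, pair $i$ is independent of the future arrivals, whose conditional law depends only on $X_1,\dots,X_t$.

The attempt has mean immediate net saving $-c$. With probability $q_i$ it also saves $1$ at each later arrival, and the mean number of such arrivals is $D(t)$. Every saving is attributed to exactly one attempt, so summing over $t$ and $i$ proves the claim. □

*Proof of Theorem 1.* (a) Attempt $i$ can be made only if $M\ge i$ and $N\ge i$, and only at an arrival time $t\ge t_i$. By monotone forecasts, its contribution to the sum of scores is at most

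$$\mathbf 1\{M\ge i,\ N\ge i\}\,(q_iD(t_i)-c)_+.\tag{2}$$

The score rule attains (2) on every path. To see this, suppose $M,N\ge i$, and note that $q_lD(t_l)-c$ is nonincreasing in $l$.

- If it is positive at $l=i$, the rule makes attempts $1,\dots,i$ at $t_1,\dots,t_i$.
- Otherwise (2) is zero. The rule's contribution is also zero, because it never makes an attempt with a negative score.

Lemma 6 gives optimality, and independence of $M$ from the stream gives the formula. The same argument applies conditionally on any history, after renumbering the remaining arrivals and attempts.

(b) Suppose forecasts are not monotone. Then there are a type $j$, times $t<u$ and a positive-probability prefix ending in $X_t=j$, with forecast $d$, such that

$$\gamma:=\mathbb E\big[\mathbf 1\{X_u=j\}(D(u)-d)_+\mid\text{prefix}\big]>0.$$

In particular $d>0$. Take $q_1=1$ and $c=d-\delta$ with $0<\delta<\min\{d,\gamma\}$. From this prefix, with $j$ inactive, the score rule saves $\delta$ on type $j$. Waiting until $u$, and building if $X_u=j$ and $D(u)>d$, saves at least $\gamma$.

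Now suppose $q_{i+1}>q_i$. Choose an integer $m\ge2$ with $q_{i+1}(m-1)>q_im$. Let the stream be $i+m$ copies of one type, and put $c=q_im+\delta$ with $\delta>0$. After rejections in the first $i-1$ periods, the score rule never builds again. Attempting now, and once more if rejected, saves

$$-\delta+(1-q_i)\big(q_{i+1}(m-1)-c\big),$$

which is positive for small $\delta$. □

### A.2 Tails of the Demand Estimate

In Sections A.2–A.5 we condition on the count $N\ge1$ of the fixed type. By exchangeability, $\{t_1,\dots,t_N\}$ is a uniformly random $N$-subset of $[T]$. Let $H_t$ be the number of arrivals of this type up to period $t$. For $1\le k\le N$, put

$$m_k=N-k,\qquad L_k=k\,\frac{T-t_k}{t_k}.$$

Thus $m_k$ is the remaining demand and $L_k$ is its estimate.

We use the following bound (Hoeffding, 1963, Theorems 1 and 4). Let $H$ count the marked items in $N$ draws without replacement from a population with marked fraction $v$, and let $\mathrm{kl}$ be binary relative entropy. Then $e^{-N\,\mathrm{kl}(k/N,u)}$ bounds $\Pr(H\ge k)$ if $v\le u\le k/N$, and bounds $\Pr(H\le k)$ if $k/N\le u\le v$.

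**Lemma 7 (Tail bounds).** *For $\ell>0$ and $z=|m_k/\ell-1|$,*

$$\Pr(\ell\text{ is between }m_k\text{ and }L_k)\le\exp\Big(-\tfrac1{16}\min\{k,\ell\}\min\{z,z^2\}\Big),\tag{3}$$

$$\Pr(L_k\ge\ell)\le(eN/\ell)^k.\tag{4}$$

*Proof.* Write $m=m_k$ and $u=k/(k+\ell)$. The event $L_k\ge\ell$ means $t_k\le uT$, that is, $H_{\lfloor uT\rfloor}\ge k$. A union bound gives probability at most $\binom Nk u^k\le(eN/\ell)^k$, which is (4).

The event $L_k\le\ell$ means $t_k\ge uT$, which implies $H_{\lceil uT\rceil}\le k$. Hoeffding's bound therefore shows that the probability in (3) is at most $e^{-G(\ell)}$, where

$$G(\ell)=N\log\frac{k+\ell}{N}-m\log\frac{\ell}{m}=\int_m^\ell\frac{k(x-m)}{x(k+x)}\,dx.$$

The term $m\log(\ell/m)$ is read as zero if $m=0$.

Let $g=|m-\ell|$ and $\delta=\min\{g,\ell\}$. Keep only the part of the integration interval within distance $\delta$ of $\ell$. There $x(k+x)\le4\ell(k+\ell)$, and $|x-m|$ integrates to at least $\delta g/2$. Hence

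$$G(\ell)\ge\frac{k\delta g}{8\ell(k+\ell)}=\frac{k\ell}{8(k+\ell)}\min\{z,z^2\}.$$

Since $k\ell/(k+\ell)\ge\min\{k,\ell\}/2$, this proves (3). □

### A.3 Errors of the Discounted Test

For $\beta\ge1$, say that arrival $k$ *passes at level $\beta$* if $(k-\beta^{1/3})(T-t_k)/t_k>\beta$, and *fails* otherwise. An arrival that fails at one level fails at every higher level. Define

$$U(\beta)=\#\{k:m_k>\beta,\ k\text{ fails}\},\qquad W(\beta)=\max\big(\{0\}\cup\{\beta-m_k:k\text{ passes}\}\big).$$

**Lemma 8 (Delay and shortfall).** *For $\beta\ge1$,* $\ \mathbb EU(\beta)+\mathbb EW(\beta)\lesssim\beta^{-1/3}\min\{N,\beta\}$.

*Proof.* Put $h=\beta^{1/3}$ and $y=\beta^{2/3}$, so that $1\le h\le y\le\beta$ and $\beta^2=y^3$.

*Delay.* If $N\le\beta$ then $U=0$, so it suffices to show $\mathbb EU\lesssim y$. At most $4y+1$ indices have $k<2y$ or $\beta<m_k\le\beta+2y$. For any other index with $m_k>\beta$, we have $k-h\ge y$. Failure then implies

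$$L_k\le\beta+\frac{\beta h}{k-h}\le\beta+y=:\ell\le2\beta.$$

Let $g=m_k-\ell>y$. In (3) we have $\min\{k,\ell\}\ge y$, $z\ge g/(2\beta)$ and $\min\{z,1\}\ge y/(2\beta)$. So the failure probability is at most $e^{-g/(64y)}$. The values of $g$ are spaced by one, so these probabilities sum to $O(y)$.

*Shortfall from indices $k\ge\beta$.* Such indices exist only if $N\ge\beta$. Let $g=\beta-m_k>0$. Passing implies $L_k>\beta$, which by (3) has probability at most $e^{-g^2/(16\beta)}\le512\beta^2/g^4$. The expected maximum shortfall over these indices is therefore at most

$$y+\sum_{g>y}512\beta^2g^{-3}\lesssim y+\beta^2/y^2=2y.$$

*Shortfall from indices $k<\beta$.* Call this maximum $W'$. We have $W'\le\beta$, and $W'=0$ unless $N<2\beta$. It thus suffices to show $\mathbb EW'\lesssim N/h$.

Suppose $W'>x>0$. Then some $k<\beta$ passes, with $\beta>N-k+x$. Write $u=t_k/T$. Passing forces $u<1/2$, and

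$$(k-h)(1-u)>\beta u>(N-k+x)u.$$

This rearranges to $k-Nu>h(1-u)+xu$. Hence

$$Z_t:=\frac{H_t-Nt/T}{1-t/T}>h+\frac{xt}{T}\quad\text{for some }t\le T/2.\tag{5}$$

Let $\xi_t=H_t-H_{t-1}$. Its mean given $\xi_1,\dots,\xi_{t-1}$ is $\lambda_t=(N-H_{t-1})/(T-t+1)$. Since $Z_t=N-T(N-H_t)/(T-t)$, we have $Z_0=0$ and

$$Z_t-Z_{t-1}=\frac{T}{T-t}(\xi_t-\lambda_t).$$

For $t\le T/2$, the prefactor is at most $2$ and $\lambda_t\le2N/T$. A Bernoulli($\lambda$) variable $\xi$ satisfies $\mathbb Ee^{v(\xi-\lambda)}\le e^{\lambda(e^v-1-v)}\le e^{\lambda v^2}$ for $0\le v\le1$. So for $0<\theta\le1/2$, the process $\exp(\theta Z_t-8N\theta^2t/T)$, $t\le T/2$, is a nonnegative supermartingale starting at $1$.

Take $\theta=\min\{1/2,\,x/(8N)\}$. On the event (5), the process exceeds $e^{\theta h}$. The maximal inequality for nonnegative supermartingales gives

$$\Pr(W'>x)\le e^{-h/2}+e^{-hx/(8N)}.$$

Integrating over $0<x<\beta$ yields $\mathbb EW'\le h^3e^{-h/2}+8N/h\lesssim N/h$, because $N\ge1$. □

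### A.4 Errors of the Undiscounted Test

**Lemma 9 (Total weighted error).** *Let $\mathcal K\subseteq[N]$ be a random set. Let $(\beta_k)_{k\in\mathcal K}$ be a random nondecreasing sequence in $[1,\infty)$, with each $\beta_k$ between $m_k$ and $L_k$. Then*

$$\mathbb E\sum_{k\in\mathcal K}\frac{|m_k-\beta_k|}{\beta_k^{1/3}\min\{N,\beta_k\}}\lesssim1.$$

*Proof.* We split the terms into three groups.

*Large levels.* If $\beta_k>6N$, then $L_k\ge\beta_k$ and the term is at most $L_k^{2/3}/N$. By (4), $\sum_k\Pr(L_k\ge6N2^r)\le2^{-r}$ for each integer $r\ge0$. These terms therefore have total expectation at most

$$N^{-1}\sum_{r\ge0}(12N2^r)^{2/3}2^{-r}\lesssim1.$$

Each remaining term is at most $6\eta_k\beta_k^{-1/3}$, where $\eta_k=|m_k/\beta_k-1|$. The index $k=N$ contributes at most $6$. For $k<N$, the inequality $m_k/\beta_k\le1+\eta_k$ bounds the term by

$$6\,m_k^{-1/3}(\eta_k+\eta_k^2).\tag{6}$$

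*Small errors.* Suppose $\eta_k\le m_k^{-1/3}/2$. Then (6) is at most $5m_k^{-2/3}$. Also $\beta_k\le2m_k$, so $|m_k-\beta_k|\le m_k^{2/3}$.

Let $k_0$ be the first such index and $\bar m=m_{k_0}$. Since the levels are nondecreasing, every later such index satisfies

$$\bar m-m_k\le(\bar m-\beta_{k_0})-(m_k-\beta_k)\le2\bar m^{2/3}.$$

If $\bar m\le64$, there are at most $64$ terms. Otherwise there are at most $2\bar m^{2/3}+1$ terms, each with $m_k\ge\bar m/2$. In both cases the sum is $O(1)$ on every path.

*Large errors.* Suppose $\eta_k>m_k^{-1/3}/2$. Write $m=m_k\ge1$ and $\nu=\min\{k,m\}$. Since $\beta_k\ge1$,

$$\eta_k\le\eta_k^*:=\Big|\frac{m}{\max\{L_k,1\}}-1\Big|.$$

For $0<z<1$, apply (3) at $\ell=m/(1+z)$ and $\ell=m/(1-z)$. Both are at least $m/2$, so $\Pr(\eta_k^*\ge z)\le2e^{-\nu z^2/32}$.

For $z\ge1$, the event $\eta_k^*\ge z$ requires $\ell=m/(1+z)\ge\max\{L_k,1\}$. Then $\min\{k,\ell\}z\ge\max\{z,\nu/2\}$, and (3) gives $\Pr(\eta_k^*\ge z)\le e^{-z/32-\nu/64}$.

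Integrating these tails gives $\mathbb E(\eta_k^*)^r\lesssim\nu^{-r/2}$ for $r=1,2,3,4$. The indicator of a large error is at most $\min\{1,4m^{2/3}(\eta_k^*)^2\}$. By (6), the expected contribution of index $k$ is thus

$$\lesssim m^{-1/3}\nu^{-1/2}\min\{1,m^{2/3}/\nu\}.$$

For $k>N/2$ we have $\nu=m$, and this bound is $m^{-7/6}$, which is summable. For $k\le N/2$ we have $\nu=k$ and $N/2\le m\le N$, so the sum is

$$\lesssim N^{-1/3}\Big(\sum_{k\le N^{2/3}}k^{-1/2}+N^{2/3}\sum_{k>N^{2/3}}k^{-3/2}\Big)\lesssim1.\qquad\square$$

### A.5 Proof of the Unknown-Demand Guarantee

*Proof of Theorem 2.* Put

$$\Lambda=\mathbb E\min\{N,1+B_M\},\qquad w_i=S_iq_i=\Pr(M=i),\qquad\psi(k,i)=q_im_k-c.$$

Theorem 1, applied to a deterministic stream, shows that the clairvoyant saving is

$$\sum_{k=1}^NS_k\,\psi(k,k)_+=\sum_{i:w_i>0}w_i(N-i-B_i)_+.\tag{7}$$

Patching costs at least $1$ in our units. The clairvoyant cost of this type is therefore at least $\mathbb E\min\{N,M+B_M\}\ge\Lambda$. Both inequalities of the theorem follow if DCA falls short of (7) by $O(\varepsilon\Lambda)$ in expectation.

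Fix the arrival times and run DCA as if every attempt were rejected. Let $i(k)\le k$ be the index of the next attempt at arrival $k$. Let $\kappa_i\ge i$ be the arrival at which attempt $i$ is made, with $\kappa_i=\infty$ if it is never made. The actual run follows this schedule until admission. By Lemma 6 for this fixed stream, its expected saving is

$$\sum_{k:\text{ build at }k}S_{i(k)}\,\psi(k,i(k))=\sum_{i:\kappa_i<\infty}w_i(N-\kappa_i-B_i).\tag{8}$$

*Case 1: $q_1B_1^{2/3}>1$.* Here all $B_i>1$, the discount is used and $\varepsilon=B_1^{-1/3}$. For each $i$ with $w_i>0$, we claim

$$(N-i-B_i)_+-(N-\kappa_i-B_i)_+\le U(B_i).$$

The left side is zero unless $i<N-B_i$, in which case it equals $\min\{\kappa_i,N-B_i\}-i$. Consider the first $\min\{\kappa_i,\lceil N-B_i\rceil\}-1$ arrivals. All have $m_k>B_i$, and at most $i-1$ of them are attempts. Each of the others fails at some level $B_l\le B_i$, and so fails at level $B_i$. This proves the claim.

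If $\kappa_i<\infty$, that arrival passes at level $B_i$. The negative part of $N-\kappa_i-B_i$ is then at most $W(B_i)$. By Lemma 8, the expected difference between (7) and (8) is at most

$$\sum_{i:w_i>0}w_i\,\mathbb E[U(B_i)+W(B_i)]\lesssim\sum_{i:w_i>0}w_iB_i^{-1/3}\min\{N,B_i\}\le\varepsilon\Lambda.$$

*Case 2: $q_1B_1^{2/3}\le1$.* Here no discount is used and $\varepsilon=c\max\{B_1,1\}^{-2/3}$. Since $i(k)\le k$, we have $S_k\psi(k,k)_+\le S_{i(k)}\psi(k,i(k))_+$. The difference between (7) and (8) is therefore at most

$$\sum_{k\text{ wrong}}S_{i(k)}\,|\psi(k,i(k))|,$$

where $k$ is *wrong* if DCA builds with $\psi<0$ or patches with $\psi>0$.

Write $i=i(k)$ and $\beta_k=B_{i(k)}$, which is nondecreasing in $k$. If $\beta_k=\infty$, patching is correct. If $\beta_k<1$, a decision can be wrong only when $m_k=0$. This happens at most once and costs at most $c=\varepsilon\le\varepsilon\Lambda$.

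At every other wrong index, $\beta_k\ge1$ lies between $m_k$ and $L_k$. Moreover,

$$S_i\min\{N,B_i\}\le\Lambda,\qquad q_iB_i^{1/3}=cB_i^{-2/3}\le\varepsilon.$$

Hence

$$S_i|\psi(k,i)|=S_iq_i|m_k-\beta_k|\le\varepsilon\Lambda\,\frac{|m_k-\beta_k|}{\beta_k^{1/3}\min\{N,\beta_k\}}.$$

Lemma 9 bounds the expected sum by $O(\varepsilon\Lambda)$.

Averaging over $N$, restoring the factors $s_j$ and summing over types completes the proof. □

### A.6 Proof of the Minimax Rate

Consider a type with i.i.d. arrival probability $p$, constant admission probability $q$ and $c>0$. Following Anonymous (2026), set $V(0)=0$ and

$$A(n)=q\big((n-1)p-V(n-1)\big)-c,\qquad V(n)=V(n-1)+pA(n)_+.$$

**Lemma 10 (Regret identity).** *On this type, the regret of any causal policy relative to the known-parameter optimum is*

$$\mathbb E\sum_t\big[A(T-t+1)_+-A(T-t+1)\mathbf 1\{\text{build at }t\}\big],\tag{9}$$

*summed over the periods in which the type arrives while inactive. With $x=(n-1)p-B$, we have $A(n)=qx$ if $x\le0$, and $A(n)\ge1-e^{-qx}$ if $x>0$.*

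*Proof.* Let $Y_t=V(T-t+1)\mathbf 1\{\text{inactive before period }t\}$. By the recursion, the expectation of the score collected in period $t$ plus $Y_{t+1}-Y_t$ is minus the expected period-$t$ term of (9). Summing over $t$ and using Lemma 6, the policy saves $V(T)$ minus (9). All terms of (9) are nonnegative, and they vanish for the policy that builds when $A>0$. This proves the identity.

We have $V(n-1)=0$ and $A(n)=qx$ up to and including the first $n$ with $x>0$. At that $n$, $0<qx\le1$, so $0\le1-A(n)\le e^{-qx}$. Afterwards $1-A(n+1)=(1-qp)(1-A(n))$, and the bound follows by induction. □

*Proof of Theorem 3.* *Upper bound.* If $B\ge1$, apply Theorem 2 together with $\sum_j\min\{N_j,1+B\}\le\min\{T,2KB\}$.

If $B<1$, DCA builds at every inactive arrival before period $T$, and correctly patches in period $T$. By Lemma 10, its regret on type $j$ is at most

$$\sum_{r=1}^{T-1}p_j\,q\,(B-rp_j)_+\le\min\{qB^2/2,\ qBTp_j\}.$$

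Summing over $j$ gives the claim, since $\varepsilon=qB$.

*Lower bound: instances.* Define

$$\Delta=\min\{B,B^{2/3}\},\quad p_-=\frac{B-\Delta/2}{T},\quad p_+=\frac{B+\Delta}{T},\quad n_0=\Big\lfloor\frac{T\Delta}{4B}\Big\rfloor,\quad a=\min\{1,q\Delta\}.$$

Then $a\Delta=\varepsilon B$. The condition on $T$ gives $n_0\ge1$, so $n_0\ge T\Delta/(8B)$. Hence $\mu:=n_0p_-$ satisfies $\Delta/16\le\mu\le\Delta/4$.

Let $K_0=\min\{K-1,\lfloor T/(4B)\rfloor\}$, so that $K_0\ge\min\{K,T/B\}/8$. Give each of the first $K_0$ types probability $p_-$ or $p_+$. Divide the remaining mass, which is at least $1/2$, equally among the other types. This defines $2^{K_0}$ instances.

Fix a policy, a type $j\le K_0$ and the choices for the other $K_0-1$ types. Let $\mathbb P_+$ and $\mathbb P_-$ be the two resulting laws, and let $r_+$ and $r_-$ be the regrets on type $j$.

*Regret in the first $n_0$ periods.* In these periods, let $H$ be the number of type-$j$ arrivals. Let $n_{\rm p}$ and $n_{\rm b}$ count the patches and attempts on this type, and let $F$ be the event that it is admitted.

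For $t\le n_0$, we have $(T-t)p_+-B\ge\Delta/2$ and $(T-t)p_--B\le-\Delta/2$. Also $\mathbb P_-(F)=q\,\mathbb E_-n_{\rm b}$. Lemma 10 gives

$$r_+\ge(1-e^{-q\Delta/2})\,\mathbb E_+n_{\rm p}\ge\frac a4\,\mathbb E_+n_{\rm p},$$

$$r_-\ge\frac{q\Delta}{2}\,\mathbb E_-n_{\rm b}=\frac14\,\mathbb E_-[q\Delta n_{\rm b}+\Delta\mathbf 1_F]\ge\frac a4\,\mathbb E_-[n_{\rm b}+\Delta\mathbf 1_F].$$

Put $\bar\Delta=\max\{\Delta,1\}$ and $f=\min\{H,\bar\Delta\}$. Outside $F$ we have $n_{\rm p}+n_{\rm b}=H$, and on $F$ we have $n_{\rm b}\ge1$. Thus $n_{\rm p}+n_{\rm b}+\Delta\mathbf 1_F\ge f$ on every path.

Given the first $n_0$ tasks $\omega$, the law of $(n_{\rm p},n_{\rm b},\mathbf 1_F)$ is the same in both instances. Consequently

$$r_++r_-\ge\frac a4\,\Gamma,\qquad\Gamma:=\sum_\omega f(\omega)\min\{\mathbb P_+(\omega),\mathbb P_-(\omega)\}.\tag{10}$$

*Overlap of the two laws.* For one period, the $\chi^2$-divergence of $\mathbb P_-$ from $\mathbb P_+$ is at most

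$$\Big(\frac{3\Delta}{2T}\Big)^2\Big(\frac TB+2\Big)\le\frac{27\Delta^2}{8TB}\le\frac1{n_0},$$

using $T\ge4B$ and $\Delta^3\le B^2$. By independence across periods,

$$\sum_\omega H(\omega)\frac{\mathbb P_-(\omega)^2}{\mathbb P_+(\omega)}\le n_0\,\frac{p_-^2}{p_+}\Big(1+\frac1{n_0}\Big)^{n_0-1}\le e\mu.$$

Next, $f\ge H-H^2/(4\bar\Delta)$ and $\mathbb E_-H^2\le\mu+\mu^2$, so $\mathbb E_-f\ge\mu/2$. The Cauchy–Schwarz inequality and $f\le H$ give

$$\frac{\mu^2}{4}\le(\mathbb E_-f)^2\le\Gamma\sum_\omega f\,\frac{\mathbb P_-^2}{\min\{\mathbb P_+,\mathbb P_-\}}\le\Gamma\sum_\omega H\Big(\mathbb P_-+\frac{\mathbb P_-^2}{\mathbb P_+}\Big)\le4\mu\,\Gamma.$$

Hence $\Gamma\ge\mu/16\ge\Delta/256$, and (10) yields $r_++r_-\ge2^{-10}\varepsilon B$.

*Averaging.* Under a uniformly random instance, each of the first $K_0$ types has mean regret at least $2^{-11}\varepsilon B$. The other types have nonnegative regret. Some instance therefore has regret at least

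$$2^{-11}K_0\,\varepsilon B\ge2^{-14}\varepsilon\min\{KB,T\}$$

in units of $s$. □

### A.7 Proofs of the Ratio Statements

*Proof of Corollary 4.* (a) Theorem 2 gives the upper bound. With free reuse, always patching costs $sT$, so $J_T(\pi_p^*)\le sT$. Theorem 3 then gives a ratio of at least $1+2^{-14}\varepsilon$.

(b) A purchase on a day without skiing can be postponed to the next ski day at no extra cost. Ski days therefore form one type with $P=s=\rho=q=1$, so $B=b-1$ and $\varepsilon=B^{-1/3}$. Other days cost nothing.

The proof of Theorem 2 treats each type separately and gives the upper bound. The lower-bound construction with $K=2$ has $K_0=1$ and charges only the ski days. It gives regret at least $2^{-11}B^{2/3}$ on an instance whose optimal cost is at most $Tp_+\le2B$. □

*Proof of Proposition 5.* Let the prior be Dirichlet$(\alpha_1,\alpha_2)$, and put $\alpha=\alpha_1+\alpha_2$. At the $k$-th arrival of type 1, in period $t$, the rule builds if $(k+\alpha_1)(T-t)/(t+\alpha)>B$. This holds at the first arrival whenever $t\le T/(B+1)-\alpha$.

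Take $p_1=B/(2T)$. As $T\to\infty$, the probability of such an early arrival tends to

$$1-e^{-B/(2B+2)}\ge1-e^{-1/4}>1/5.$$

By Lemma 10, any build of type 1 loses at least $B/2$. The regret is therefore at least $B/10$ for large $T$.

Patching type 1 and building type 2 at its first arrival costs at most $B/2+B+1\le5B/2$. The ratio is thus at least $1+1/25$. □
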